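\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eh}{\widehat{\mathbf{E}}}
\newcommand{\Ph}{\widehat{P}}

\title{The Cost of Multiplexing in the Bayesian Control Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian control rule draws a new operation mode in every cycle, so it
carries out a plan of several steps only by chance. This work determines what
that costs when the plants are arbitrary history-dependent processes and each
policy is optimal for its plant under a discount factor $\gamma$. For a finite
set of modes, the average loss over $T$ cycles is
$O(\exp(-2\sqrt{\ln(1/\gamma)\ln T}))$, almost surely and in the mean, with no
ergodicity or identifiability assumption. A single pair of modes attains this
rate, so the worst case is slower than every negative power of $T$. For
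countable sets with a prior of finite entropy, the worst-case rate is
$\exp(-c_\ast\sqrt{\ln T})$ up to a power of $\ln T$. The constant $c_\ast$ is
strictly smaller than in the finite case. It is an explicit integral that
depends on the number $A$ of actions and changes regime at $\gamma=1/A$.
\end{abstract}

\emph{Keywords:} Bayesian control, Thompson sampling, rate of convergence,
general reinforcement learning

\section{Introduction}

A controller that knows its plant can carry out a long plan, such as dialing
the combination of a safe. A controller that has several hypotheses about its
plant has several plans, and it may have to finish one of them to learn which
hypothesis is right. The \emph{Bayesian control rule} \citep{OBb}, which extends
the method of \citet{Thompson}, never commits to any of them. It multiplexes the
plans, letting a fresh sample from the posterior choose each action.
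\citet{OBa} prove that the rule converges for finitely many operation modes
under two assumptions, boundedness and consistency. They ask how long a policy
has to be run to expose a wrong hypothesis, and they observe that a policy whose
probability stays bounded below is eventually run for every finite length of
time. Their argument gives no estimate of the waiting time.

That the wait can be long is known. \citet{OBb} describe a combination lock of
length $k$ that takes the rule about $2^k$ cycles to open, and a growing lock
that it may never open. Under discounting, however, a long lock is also worth
little, so these examples do not determine a rate. Later guarantees either
restrict the plant or change the controller. \citet{Kim} and \citet{Adelman}
obtain fast convergence for finitely many Markov plants under conditions that
make the observations informative about the parameter. For general plants,
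\citet{Leike} prove asymptotic optimality in the mean when each sample is kept
for an effective horizon, and \citet{Cohen} prove it almost surely for a
controller with explicit exploration. Neither result has a rate. The elimination
algorithm of \citet{Lattimore} makes polynomially many $\varepsilon$-errors on a
finite set of general plants. Tuned to $T$, it has average loss
$\widetilde O(T^{-1/3})$.

The purpose of this paper is to find the worst-case rate of the unmodified rule
on general plants. No such rate appears to have been known. With
$\lambda=\ln(1/\gamma)$, the answer for finite sets of modes is
\[
    \exp\bigl(-2\sqrt{\lambda\ln T}\bigr)
\]
up to a constant factor (Theorems~\ref{th:finite} and~\ref{th:lock}). The lower
bound holds even under boundedness and consistency. For countable sets with
finite prior entropy and $A$ actions, the answer is $\exp(-c_\ast\sqrt{\ln T})$
up to a power of $\ln T$, where
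\begin{equation}\label{eq:cstar}
    c_\ast = 2\lambda\left(\int_{\max\{\lambda,\ln A\}}^\infty
        \ln\frac{e^z-1}{A-1}\,\frac{dz}{z^3}\right)^{1/2}
\end{equation}
(Theorems~\ref{th:countable} and~\ref{th:codes}).

\section{Preliminaries}

Actions and observations take values in finite sets $\mathcal A$ and
$\mathcal O$, with $A:=|\mathcal A|\ge2$. The history after $t$ cycles is
$h_t=a_1o_1\ldots a_to_t$. A \emph{policy} specifies a distribution of the next
action after every history $h$. A \emph{plant} specifies a distribution of the
next observation after every $ha$. No Markov structure is assumed. Whenever a
starting history $h$ is fixed, cycles are counted from $h$, so that $h_0=h$.

Fix a reward function $r:\mathcal O\to[0,1]$ and a discount factor
$\gamma=e^{-\lambda}\in(0,1)$. Let $\{Q_m\}_{m\in\mathcal M}$ be a finite or
countable set of plants. The \emph{value} of a policy $\pi$ in $Q_m$ is
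\[
    V_m^\pi(h):=(1-\gamma)\,\E\sum_{j\ge1}\gamma^{j-1}r(o_j)\in[0,1],
\]
where $\pi$ interacts with $Q_m$ from $h$ on. An \emph{operation mode} consists
of a plant $Q_m$ and a policy $\pi_m$ tailored to it. In this paper,
\emph{tailored} means that $V_m:=V_m^{\pi_m}$ is the largest possible value at
every history. The policies may be stochastic and may break ties in any way. The
modes have prior probabilities $P(m)>0$, and the entropy
$H:=-\sum_mP(m)\ln P(m)$ is assumed to be finite.

\section{Bayesian Control Rule}

The rule treats its own actions as interventions, so only observations enter the
posterior:
\[
    w_m(h_t)\;\propto\;P(m)\prod_{i\le t}Q_m(o_i|h_{i-1}a_i).
\]
Only histories with a positive normalizing constant will be needed. The policy
of the rule and its prediction are
\[
    \pi(a|h):=\sum_m w_m(h)\pi_m(a|h),\qquad
    Q(o|ha):=\sum_m w_m(h)Q_m(o|ha).
\]
From now on $\pi$ always denotes this policy. If $w_m(h)>0$, then
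\begin{equation}\label{eq:super}
    \sum_{o:\,Q_m(o|ha)>0}\frac{Q_m(o|ha)}{w_m(hao)}
    =\sum_{o:\,Q_m(o|ha)>0}\frac{Q(o|ha)}{w_m(h)}\le\frac1{w_m(h)}.
\end{equation}
Thus $1/w_m$ is a supermartingale when any policy interacts with $Q_m$.

Convergence is measured in value, as in \citet{Lattimore} and \citet{Leike}. The
\emph{loss} at $h$ in mode $m$, and the \emph{regret} when $m^\ast$ is the true
mode, are
\[
    \ell_m(h):=V_m(h)-V_m^\pi(h),\qquad
    R_T:=\sum_{t=0}^{T-1}\ell_{m^\ast}(h_t).
\]
The average loss is $R_T/T$. The symbol $\E_m$ denotes expectation when $\pi$
interacts with $Q_m$, and $\E:=\sum_mP(m)\E_m$. Similarly, under $\E_h$ a mode
$m$ is drawn from $w(h)$ and $\pi$ interacts with $Q_m$ from $h$ on. Since $\pi$
does not depend on $m$, the conditional law of the mode given $h_j$ is $w(h_j)$
under both $\E$ and $\E_h$.

\section{Reach}

A hypothesis can mislead the rule for a long time only if its wrong prediction
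lies where the rule rarely goes. If that place is also far in the future, then
the prediction has little effect on values. The following quantity weighs these
two effects against each other.

In a \emph{trial} from $h$, a mode $m$ is drawn from $w(h)$ and its own policy
$\pi_m$ is run against its own plant $Q_m$. Write $\Eh_h$ for the expectation
over a trial. Along a trial, consider the divergence process of the
\emph{actions},
\[
    S_j:=\sum_{i=1}^j\ln\frac{\pi_m(a_i|h_{i-1})}{\pi(a_i|h_{i-1})}.
\]
It is finite because $\pi\ge w_m\pi_m$. For $L>0$, the \emph{reach} of the rule
is
\[
    \tau:=\inf\{j\ge1:S_j>L\}.
\]
Informally, it is the depth to which the rule can imitate the trial in $e^L$
attempts. With $\gamma^\infty:=0$, put
\[
    \Phi(L):=\sup_h\Eh_h\,\gamma^\tau .
\]
The first theorem converts a bound on $\Phi$ into a bound on the regret. Its
proof applies a change of measure, cut off at $\tau$, to three standard
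ingredients: the posterior sampling decomposition of \citet{Osband}, the
simulation argument of \citet{Kearns}, and the entropy argument of
\citet{Russo}. Related comparisons between a randomized controller and a plan
that it follows by chance are made by \citet{Cohen} and \citet{Dann}.

\begin{theorem}\label{th:reach}
Let $c>0$ and $p\ge0$, and suppose that $\Phi(L)\le DL^pe^{-c\sqrt L}$ for all
$L\ge L_0$. Then, for all $T$ above a threshold depending only on $c$ and $L_0$,
\[
    \E R_T\le\frac{1+H/8+De^{2c^2}(\ln T)^p/\gamma}{(1-\gamma)^2}\;
        Te^{-c\sqrt{\ln T}}.
\]
Moreover, for every true mode, $R_T=O\bigl(T(\ln T)^pe^{-c\sqrt{\ln T}}\bigr)$
almost surely and in the mean.
\end{theorem}

\begin{proof}
Let $K_m(ha)$ be the relative entropy of $Q_m(\cdot|ha)$ with respect to
$Q(\cdot|ha)$, and define
\[
    \iota(h):=\sum_{m,a}w_m(h)\pi(a|h)K_m(ha),\qquad
    J(h):=(1-\gamma)^2\sum_{j\ge0}(j+1)\gamma^j\,\E_h\iota(h_j).
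\]
Bayes' rule gives
$\sum_{t<T}\E\iota(h_t)=\E\ln[w_{m^\ast}(h_T)/P(m^\ast)]\le H$. The coefficients
in $J$ sum to one, so $X:=\sum_{t\ge0}J(h_t)$ satisfies $\E X\le H$.

The loss caused by a single action of the rule is
\[
    \Delta_m(h):=V_m(h)-\sum_{a,o}\pi(a|h)Q_m(o|ha)
        \bigl[(1-\gamma)r(o)+\gamma V_m(hao)\bigr].
\]
Put $\Delta:=\sum_mw_m\Delta_m$ and $B:=\sum_mw_m\ell_m$. Iterating the Bellman
equation of $V^\pi_m$ and averaging over $m$ yields
\begin{equation}\label{eq:B}
    B(h)=\sum_{j\ge0}\gamma^j\,\E_h\Delta(h_j).
\end{equation}
Expand $\pi=\sum_{m'}w_{m'}\pi_{m'}$ in $\Delta_m$, and use
$V_m(hao)\ge V_m^{\pi_{m'}}(hao)$ in the term with index $m'$. This gives
$\Delta_m\le V_m-\sum_{m'}w_{m'}V_m^{\pi_{m'}}$. After averaging and exchanging
the two indices,
\[
    \Delta\le\sum_mw_m(V_m-U_m),\qquad
    \text{where } U_m:=\sum_{m'}w_{m'}V_{m'}^{\pi_m}.
\]
By Bayes' rule, $U_m$ satisfies the Bellman equation of $\pi_m$ in the plant
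$Q$. Hence, whenever $w_m(h)>0$,
\begin{align*}
    (V_m-U_m)(h)=\sum_a\pi_m(a|h)\Bigl\{
    &\sum_o(Q_m-Q)(o|ha)\bigl[(1-\gamma)r(o)+\gamma U_m(hao)\bigr]\\
    &+\gamma\sum_oQ_m(o|ha)(V_m-U_m)(hao)\Bigr\}.
\end{align*}
The square bracket lies in $[0,1]$. The first inner sum is therefore at most
$1$. By Pinsker's inequality it is also at most
$\sqrt{K_m(ha)/2}\le\eta+K_m(ha)/(8\eta)$, for any $\eta>0$. Iterating,
\[
    \Delta(h)\le\Eh_h\sum_{j\ge1}\gamma^{j-1}
        \min\Bigl\{1,\ \eta+\frac{K_m(h_{j-1}a_j)}{8\eta}\Bigr\}.
\]
The terms with $j\ge\tau$ add up to at most $\gamma^{\tau-1}/(1-\gamma)$. For
$j<\tau$ one has $1\le e^{L-S_j}$. The factor $e^{-S_j}$ replaces the action
probabilities of $\pi_m$ by those of $\pi$, so
\[
    \Eh_h\bigl[\mathbf 1\{j<\tau\}K_m(h_{j-1}a_j)\bigr]
    \le e^L\,\E_hK_m(h_{j-1}a_j)=e^L\,\E_h\iota(h_{j-1}).
\]
It follows that
\[
    \Delta(h)\le\frac{\eta+\Phi(L)/\gamma}{1-\gamma}
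        +\frac{e^L}{8\eta}\sum_{j\ge0}\gamma^j\,\E_h\iota(h_j).
\]
Insert this into~\eqref{eq:B} and sum along the realized history:
\begin{equation}\label{eq:path}
    (1-\gamma)^2\sum_{t<T}B(h_t)\le T\eta+\frac{T\Phi(L)}\gamma+\frac{e^LX}{8\eta}.
\end{equation}

Now take $\eta=e^{-c\sqrt{\ln T}}$ and $L=\ln T-2c\sqrt{\ln T}$, with $T$ so
large that $L>\max\{L_0,0\}$. Then $e^L/\eta=T\eta$ and
$\sqrt L\ge\sqrt{\ln T}-2c$. The right-hand side of~\eqref{eq:path} is thus at
most
\[
    \bigl(1+De^{2c^2}(\ln T)^p/\gamma+X/8\bigr)\,T\eta .
\]
The bounds in the mean follow from
$P(m)\E_mR_T\le\E R_T=\E\sum_{t<T}B(h_t)$. For the almost sure bound, use
$\ell_{m^\ast}\le B/w_{m^\ast}$. Under every true mode, $X$ is finite almost
surely, and so is $\sup_t1/w_{m^\ast}(h_t)$ by~\eqref{eq:super}.
\end{proof}

\section{Finite Sets of Modes}

Suppose that a wrong mode of weight $w$ promises a prize $k$ cycles ahead. It
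will sacrifice about $\gamma^k$ to pursue the prize, which costs the rule about
$w\gamma^k$ per cycle. The promise is tested once in $w^{-k}$ cycles, so the
mode can last until time $T$ if $w=T^{-1/k}$. The resulting loss
$\exp(-\lambda k-(\ln T)/k)$ is largest at $k=\sqrt{(\ln T)/\lambda}$. The next
theorem shows that nothing is worse than this, even though in general the
posterior moves while a plan is being carried out.

\begin{theorem}\label{th:finite}
If there are $M<\infty$ modes, then for all $T$ above a threshold depending only
on $\gamma$,
\[
    \E R_T\le\frac{4M}{\gamma^9(1-\gamma)^2}\;Te^{-2\sqrt{\lambda\ln T}}.
\]
For every true mode, $R_T=O(Te^{-2\sqrt{\lambda\ln T}})$ almost surely and in
the mean.
\end{theorem}

\begin{proof}
In a trial from $h$, put $Y_i:=1/w_m(h_i)$. By~\eqref{eq:super},
$\Eh_hY_i\le\Eh_hY_0\le M$. Since $\pi\ge w_m\pi_m$, one has
$S_n\le\sum_{i=0}^{n-1}\ln Y_i$. On the event $\tau=n$, the inequality of
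arithmetic and geometric means gives $e^{L/n}\le\frac1n\sum_{i<n}Y_i$, and
therefore
\[
    \gamma^\tau\le\frac1n\,e^{-\lambda n-L/n}\sum_{i<n}Y_i.
\]
Let $b:=\sqrt{\lambda L}$, $n_0:=\sqrt{L/\lambda}$ and $\nu:=n/n_0$, and assume
$b\ge1$. Using $\nu+1/\nu\ge2$ and $\nu^{-1}e^{-1/\nu}\le e^{-1}$,
\[
    \frac1n\,e^{-\lambda n-L/n}
    =\frac{e^{-2b}}{n_0\nu}\,e^{-b(\nu+1/\nu-2)}
    \le\frac{e^{-2b}}{n_0\nu}\,e^{2-\nu-1/\nu}
    \le\frac{e^{1-2b}}{n_0}\,e^{-n/n_0}.
\]
Consequently, whatever the value of $\tau$,
\[
    \gamma^\tau\le\frac{e^{1-2b}}{n_0}\sum_{i\ge0}e^{-(i+1)/n_0}\,Y_i .
\]
As $\sum_{i\ge0}e^{-(i+1)/n_0}\le n_0$, this proves
$\Phi(L)\le eMe^{-2\sqrt{\lambda L}}$ for $L\ge1/\lambda$. Apply
Theorem~\ref{th:reach} with $D=eM$, $p=0$ and $c=2\sqrt\lambda$, noting that
$e^{2c^2}=\gamma^{-8}$ and $1+H/8\le M$.
\end{proof}

\section{Locks}

The calculation that opens the previous section uses a different plant and a
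different prior for each $T$. A fixed plant can be hard at all times if its lock
lengthens slowly while weak evidence lowers the weight of the wrong mode at the
matching speed. The growing lock is an idea of \citet{OBb}. The steering of the
posterior is what makes the example extremal.

\begin{theorem}\label{th:lock}
For every $\gamma$, every $M\ge2$ and every positive prior on
$\{0,\dots,M-1\}$, there are $M$ plants with $M$ actions, four observations and
unique tailored policies such that, when $m^\ast=0$,
\[
    \liminf_{T\to\infty}\frac{R_T}{Te^{-2\sqrt{\lambda\ln T}}}>0
    \ \text{ almost surely},\qquad
    \liminf_{T\to\infty}\frac{\E_0R_T}{Te^{-2\sqrt{\lambda\ln T}}}
    \ge\frac{\gamma(1-\gamma)^2(M-1)}{32}.
\]
\end{theorem}

\begin{proof}
For a large constant $t_0$, define
\[
    b_t:=\sqrt{\lambda\ln(t+t_0)},\quad k_t:=\lceil b_t/\lambda\rceil,\quad
    v_t:=\tfrac12e^{-b_t},\quad \rho_t:=\tfrac14(1-\gamma)\gamma^{k_t}.
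\]
As $t_0\to\infty$, the variation of $b$ over the cycles within distance $k_t$ of
$t$ tends to zero uniformly in $t$. Also,
$\sum_s s^{-1}(3/4)^{\sqrt{(\ln s)/\lambda}}$ converges. One can therefore fix
$t_0$ so that:
\begin{enumerate}
\item $k_{t+k_t}\le k_t+1$ for all $t$, and $v_s\le\frac32v_t$ whenever
      $\max\{1,t-k_t\}\le s\le t$;
\item $(M-1)v_1\le1$, and $v_2P(0)\le P(i)$ for all $i$;
\item $(M-1)\sum_{t\ge1}(3/4)^{k_t}/(t+t_0)\le\frac12$.
\end{enumerate}

The actions are $0,\dots,M-1$. For $i\ge1$, say that \emph{lock $i$ is open} in
cycle $t$ if $t>k_t$ and $a_{t-k_t+1}=\dots=a_t=i$. An observation consists of a
reward bit and a signal bit, drawn independently given the past and the action.
In plant $0$, the reward is $1$ with probability $\rho_t$ if $a_t=0$, and is $0$
if $a_t\neq0$. The signal is always $0$. In plant $i\ge1$, the reward has the
same law, except that it is a fair coin when lock $i$ is open. The signal is $0$
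with probability $v_2P(0)/P(i)$ in the first cycle, and with probability
$v_{t+1}/v_t$ in cycle $t\ge2$.

In every plant, the expected reward of a cycle is a function of the actions
alone. Action $0$ is the unique optimal action in plant $0$, and in the first
cycle of every plant. Consider plant $i\ge1$ in a cycle $t\ge2$, after any
history. Compare the continuation $i,i,\dots$ with any continuation having
$a_t\ne i$. The sequence $s-k_s+1$ has increments in $\{0,1\}$, is at most $t$
at $s=t$, and is at least $t$ at $s=t+k_t$. It thus equals $t$ at some
$s\in[t,t+k_t]$. In that cycle lock $i$ is open under the first continuation and
closed under the second. Whenever it is open under the second, it is open under
the first. Hence the discounted reward sum of the first exceeds that of the
second by at least
\[
    \tfrac12\gamma^{k_t}-\rho_t/(1-\gamma)>0.
\]
So mode $i$ chooses action $i$ in every cycle $t\ge2$.

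Let plant $0$ be true. If lock $i$ has been open in $N_i(t)$ cycles before cycle
$t\ge2$, then
\[
    w_i(h_{t-1})/w_0(h_{t-1})=v_t\,2^{-N_i(t)}.
\]
Thus $w_0(h_{t-1})\ge\frac12$, and action $i$ has conditional probability at
most $v_t$. The probability that lock $i$ is open in cycle $t$ is then at most
\[
    (\tfrac32v_t)^{k_t}=(\tfrac34)^{k_t}e^{-b_tk_t}\le(\tfrac34)^{k_t}/(t+t_0).
\]
The total number $N$ of cycles with an open lock has mean at most $\frac12$. It
is finite almost surely, and zero with probability at least $\frac12$.

A nonzero action in cycle $t$ loses $(1-\gamma)\rho_t$. Since
$\gamma^{k_t}\ge\gamma e^{-b_t}$,
\[
    \ell_0(h_{t-1})\ge(1-\gamma)\rho_t\cdot\tfrac12(M-1)v_t2^{-N}
    \ge\tfrac1{16}\gamma(1-\gamma)^2(M-1)\,2^{-N}e^{-2b_t}.
\]
Sum over $2\le t\le T$, and use $b_t\le b_T=\sqrt{\lambda\ln T}+o(1)$.
\end{proof}

With $P(0)=\frac12$, this also shows that the factor $M$ in
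Theorem~\ref{th:finite} has the right order. For $M=2$, the example meets both
assumptions of \citet{OBa}. The policies are deterministic, and under plant $0$
the likelihood ratios are determined by the actions. Each sub-divergence
therefore equals its average, which gives boundedness. The signal separates the
two plants under every policy, so each core is a single mode and consistency is
trivial.

Reweighting the posterior does not remove the difficulty. Suppose that mode $1$
is applied with probability $f(w_1)$, where $f$ is continuous and strictly
increasing and $f(0)=0$, as with a tempered posterior. One can choose the signal
probabilities so that $f(w_1(h_{t-1}))=v_t$ for $t\ge2$ until the lock first
opens. The proof of the bound in the mean then goes through.

\section{Branching}

A large set of modes can delay the rule in a second way. Many modes may agree on
a wasteful first step and disagree about what follows. Their total weight
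determines the loss, while only the much smaller weight of a single branch helps
to complete a plan. Branching is limited by the size of the action set.
Furthermore, at every history some action has probability at least $1/A$, and a
branch that takes this action is easy to follow. The constant $c_\ast$ arises
from this trade-off.

Define
\[
    \psi(z):=\ln\frac{e^z-1}{A-1},\qquad \Lambda:=\max\{\lambda,\ln A\},\qquad
    I:=\int_\Lambda^\infty\frac{\psi(z)}{z^3}\,dz,
\]
so that $c_\ast=2\lambda\sqrt I$. Since $0<\psi(z)<z$ for $z>\Lambda$, one has
$0<c_\ast<2\sqrt\lambda$. In this section and the next, implicit constants
depend only on $\gamma$ and $A$ unless a true mode is being fixed. For an
integer $n\ge1$, put $z_y:=\Lambda n/y$ for $y=1,\dots,n$. The function
\[
    u\psi(\Lambda/u)=\Lambda+u\ln\frac{1-e^{-\Lambda/u}}{A-1}
\]
is Lipschitz on $(0,1]$ and has integral $\Lambda^2I$. Comparing it with its
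Riemann sum gives
\begin{equation}\label{eq:F}
    F_n:=\sum_{y=1}^ny\,\psi(z_y)=\Lambda^2I\,n^2+O(n).
\end{equation}

The proof below compares the rule with the mixture that treats actions as
evidence about the mode. That mixture is the marginal law of a trial.

\begin{theorem}\label{th:countable}
There are constants $C$ and $T_0$, depending only on $\gamma$ and $A$, such that
for every finite or countable set of modes and all $T\ge T_0$,
\[
    \E R_T\le C\bigl(H+(\ln T)^{1/4}\bigr)\,Te^{-c_\ast\sqrt{\ln T}}.
\]
For every true mode, $R_T=O(T(\ln T)^{1/4}e^{-c_\ast\sqrt{\ln T}})$ almost
surely and in the mean.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:reach}, it suffices to show that
$\Phi(L)=O(L^{1/4}e^{-c_\ast\sqrt L})$ as $L\to\infty$. Fix $h$, and let $\Ph$
be the law of the actions and observations in a trial from $h$, with $m$ summed
out. Put $u_0:=1$ and
\[
    u_j:=\sum_mw_m(h_{j-1})\prod_{i\le j}\pi_m(a_i|h_{i-1})
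    =\frac{\Ph(a_1o_1\ldots o_{j-1}a_j)}{\prod_{i<j}Q(o_i|h_{i-1}a_i)},
    \qquad x_j:=-\ln u_j.
\]
The equality is Bayes' rule. The first expression shows that
$\pi(a_j|h_{j-1})\ge u_j$. The second shows that
\begin{equation}\label{eq:x}
    e^{x_j-x_{j-1}}
    =\frac{Q(o_{j-1}|h_{j-2}a_{j-1})}{\Ph(o_{j-1}|h_{j-2}a_{j-1})}
    \cdot\frac1{\Ph(a_j|h_{j-1})},
\end{equation}
where the first factor is absent for $j=1$.

At each history select one action to which $\pi$ gives probability at least
$1/A$. Call it \emph{cheap}, and call the other $A-1$ actions \emph{costly}. The
increment $S_j-S_{j-1}$ is at most $\ln A$ if $a_j$ is cheap, and at most $x_j$
if it is costly. Let $\sigma_1<\sigma_2<\dots$ be the cycles with costly
actions, and put $W_n:=x_{\sigma_1}+\dots+x_{\sigma_n}$.

Set $N:=\lceil c_\ast\sqrt L/\lambda\rceil$ and $L':=L-N\ln A$, with $L$ so
large that $L'>0$. If $\tau\le N$ and exactly $n$ of the first $\tau$ actions
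are costly, then $n\ge1$, $\sigma_n\le\tau$ and $W_n>L'$. Therefore
\begin{equation}\label{eq:union}
    \Eh_h\gamma^\tau\le e^{-c_\ast\sqrt L}
    +\sum_{n=1}^N\Eh_h\bigl[\gamma^{\sigma_n}
        \mathbf 1\{\sigma_n<\infty,\ W_n>L'\}\bigr].
\end{equation}

Fix $n$ and put $\theta:=\lambda/(\Lambda n)$. For $0\le j\le\sigma_n$, let
$y_j$ be $n$ minus the number of costly actions among $a_1,\dots,a_j$. Define
\[
    Z_j:=\gamma^j\exp\Bigl(\theta\sum_{i=1}^jy_{i-1}(x_i-x_{i-1})
        -\theta\sum_{y=1}^{y_j}y\,\psi(z_y)\Bigr),
\]
and keep $Z_j$ constant after $\sigma_n$. Then $Z_0=e^{-\theta F_n}$. The
increment $x_i-x_{i-1}$ enters exactly $y_{i-1}$ of the terms of $W_n$, so
$Z_{\sigma_n}=\gamma^{\sigma_n}e^{\theta W_n}$ when $\sigma_n<\infty$.

The process $Z_j$ is a supermartingale with respect to the strings
$a_1o_1\ldots o_{j-1}a_j$. To see this, suppose that $y:=y_{j-1}\ge1$, and put
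$s:=\theta y=\lambda/z_y\in(0,1]$. Let $g(a)=1$ for the cheap action at
$h_{j-1}$, and let $g(a)=e^{\psi(z_y)}$ for the costly ones. Then
$\sum_ag(a)=e^{z_y}$. By~\eqref{eq:x}, with the conditioning suppressed,
\[
    \frac{Z_j}{Z_{j-1}}=\gamma\,
    \Bigl(\frac{Q(o_{j-1})}{\Ph(o_{j-1})}\Bigr)^{s}
    \Bigl(\frac{g(a_j)}{\Ph(a_j)}\Bigr)^{s}.
\]
Average first over $a_j$. By Jensen's inequality, the last factor has mean at
most $e^{sz_y}=1/\gamma$. Then average over $o_{j-1}$. For the same reason, the
middle factor has mean at most $1$. This proves the supermartingale property.

Fatou's lemma gives
$\Eh_h[\gamma^{\sigma_n}e^{\theta W_n}\mathbf 1\{\sigma_n<\infty\}]
\le e^{-\theta F_n}$. By~\eqref{eq:F}, the $n$th summand in~\eqref{eq:union} is
at most
\[
    e^{-\theta(L'+F_n)}
    =O(1)\exp\Bigl(-\frac{\lambda L'}{\Lambda n}-\lambda\Lambda In\Bigr)
    =O(1)\exp\Bigl(-c_\ast\sqrt{L'}-\lambda\Lambda I\,\frac{(n-n_0)^2}{n}\Bigr),
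\]
where $n_0:=\sqrt{L'/I}/\Lambda$. Replace the denominator $n$ by $N$ in the last
exponent. The resulting Gaussian sum over $n$ is $O(\sqrt N)=O(L^{1/4})$. Since
$\sqrt{L'}=\sqrt L-O(1)$, the required bound on $\Phi$ follows.
\end{proof}

\section{Codes}

Jensen's inequality for the actions is tight when $\Ph(a)$ is proportional to
$g(a)$. This suggests how to build the worst set of modes. Each mode believes in
its own code word, and when $y$ costly letters remain, the next letter is the
cheap one with probability $e^{-z_y}$. Such words branch freely at the beginning
and use almost only costly letters at the end.

\begin{theorem}\label{th:codes}
For every $\gamma$ and every $A\ge2$, there is a countable set of plants with
$A$ actions, two observations and unique tailored policies, together with a
prior of finite entropy and a true mode, such that
\[
    \liminf_{T\to\infty}\frac{R_T}{T(\ln T)^{-9/4}e^{-c_\ast\sqrt{\ln T}}}>0
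\]
almost surely. The same holds with $R_T$ replaced by its mean.
\end{theorem}

\begin{proof}
Let $\mathcal A=\{0,\dots,A-1\}$. For each $n$, generate a random word by
concatenating independent blocks indexed by $y=n,n-1,\dots,1$. Block $y$ has
length $g\ge1$ with probability $(e^{z_y}-1)e^{-z_yg}$. It consists of $g-1$
zeros followed by a uniformly chosen nonzero letter. A particular block of
length $g$ thus has probability $e^{\psi(z_y)-z_yg}$.

Let $p(\omega)$ be the probability of a word $\omega$. Let $p_i(\omega)$ be the
probability that the random word has the same first $i$ blocks as $\omega$.
Block $y$ occurs in $y$ of these prefixes, and $yz_y=\Lambda n$. Hence a word of
length $k$ satisfies
\begin{equation}\label{eq:prefix}
    \prod_{i=1}^np_i(\omega)=e^{F_n-\Lambda nk}.
\end{equation}

The mean length of the word is $\sum_y(1-e^{-z_y})^{-1}=\sum_y\psi'(z_y)$. Let
$k_n$ be this mean, rounded up. The function $\psi'(\Lambda/u)$ is monotone and
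bounded on $(0,1]$, so a Riemann sum and an integration by parts give
\begin{equation}\label{eq:k}
    k_n=n\Lambda\int_\Lambda^\infty\frac{\psi'(z)}{z^2}\,dz+O(1)
    =n\Bigl(2\Lambda I-\frac{\psi(\Lambda)}\Lambda\Bigr)+O(1).
\end{equation}
Let $\mathcal C_n$ be the set of possible words of length $k_n$. Then
$p(\mathcal C_n)=\Omega(n^{-1/2})$. Indeed, the block lengths have uniformly
bounded third moments, and their sum has standard deviation $d=\Theta(\sqrt n)$.
By Lyapunov's central limit theorem, on each side of the mean there is an
integer at distance between $d$ and $2d$ that has probability $\Omega(1/d)$. A
convolution of geometric laws is log-concave, hence unimodal, so the same lower
bound holds at $k_n$.

Put $\kappa:=\Lambda^2I$. By~\eqref{eq:F}, \eqref{eq:prefix} and~\eqref{eq:k},
there is a constant $C_1$ such that
\begin{equation}\label{eq:typing}
    \prod_{i=1}^ne^{-n\psi(\Lambda)}p_i(\omega)\le e^{-\kappa n^2+C_1n}
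    \qquad\text{for all }\omega\in\mathcal C_n.
\end{equation}
Divide time into consecutive phases $n=n_1,n_1+1,\dots$, where $n_1\ge2$ is
large. Phase $n$ consists of $\lfloor e^{\kappa n^2-(C_1+1)n}\rfloor$ episodes
of $k_n+1$ cycles each.

The observation is the reward bit. In phase $n$, plant $0$ pays $1$ with
probability $\rho_n:=\frac12(1-\gamma)\gamma^{k_n}$ for action $0$, and pays
nothing for other actions. For each $n\ge n_1$ and $\omega\in\mathcal C_n$ there
is a plant $(n,\omega)$. It agrees with plant $0$ except in the last cycle of an
episode of phase $n$ whose actions spell $1\omega$, where it pays $1$. Its prior
probability is
\[
    P(n,\omega):=n^{-3}e^{-n\psi(\Lambda)}p(\omega).
\]
Mode $0$ receives the remaining mass, which is at least $\frac12$. The modes of
phase $n$ number at most $A^{k_n}$ and have total mass at most $n^{-3}$. They
contribute $O(n^{-2})$ to the entropy, so $H<\infty$.

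Actions have no effect beyond their own episode. Suppose that the actions in the
current episode of phase $n$ form a proper prefix of $1\omega$. In plant
$(n,\omega)$, completing the word earns a discounted sum of at least
$\gamma^{k_n}$ within the episode, and leaving it earns at most
$\rho_n/(1-\gamma)<\gamma^{k_n}$. The unique optimal action is thus the next
letter. In all other situations, and always in plant $0$, it is action $0$.

Let plant $0$ be true. Every word ends in a nonzero letter, so mode $(n,\omega)$
is refuted when $1\omega$ is first spelled in an episode of phase $n$. Until
then it has the same likelihood as mode $0$. The posterior of each unrefuted
mode therefore lies between its prior and twice its prior.

Suppose that the rule has followed $1\omega$ up to the letter before the $i$th
nonzero letter of $\omega$. That nonzero letter is proposed only by modes of
phase $n$ whose first $i$ blocks agree with those of $\omega$. Its conditional
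probability is at most
\[
    2n^{-3}e^{-n\psi(\Lambda)}p_i(\omega)\le e^{-n\psi(\Lambda)}p_i(\omega).
\]
By~\eqref{eq:typing} and a union bound over the episodes, mode $(n,\omega)$ is
ever refuted with probability at most $e^{-n}$. By Markov's inequality, the
refuted words carry more than half of $p(\mathcal C_n)$ with probability at most
$2e^{-n}$. Almost surely, this happens for only finitely many $n$.

In every other phase, the unrefuted modes of that phase all propose action $1$
at the start of each episode. The loss at each such history is at least
\[
    (1-\gamma)\rho_n\cdot\tfrac12n^{-3}e^{-n\psi(\Lambda)}p(\mathcal C_n)
    =\Omega\bigl(n^{-7/2}e^{-\lambda k_n-n\psi(\Lambda)}\bigr).
\]
Either $\Lambda=\lambda$ or $\psi(\Lambda)=0$. In both cases~\eqref{eq:k} gives
\[
    \lambda k_n+n\psi(\Lambda)=2\lambda\Lambda In+O(1)
    =c_\ast\sqrt\kappa\,n+O(1).
\]

Finally, let $T$ lie in phase $n+1$. Then $\ln T=\kappa n^2+O(n)$, so
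$\sqrt{\ln T}=\sqrt\kappa\,n+O(1)$. The ratio of consecutive phase lengths tends
to infinity. For large $n$, at least half of the first $T$ cycles thus belong to
phases $n$ and $n+1$, and they include $\Omega(T/n)$ starts of episodes. Almost
surely, for all large $T$,
\[
    R_T=\Omega\bigl(Tn^{-9/2}e^{-c_\ast\sqrt\kappa\,n}\bigr)
    =\Omega\bigl(T(\ln T)^{-9/4}e^{-c_\ast\sqrt{\ln T}}\bigr)
\]
with a deterministic constant. Fatou's lemma gives the statement about the mean.
\end{proof}

\section{Summary and Conclusions}

This work has determined how fast the Bayesian control rule converges in the
worst case when its policies maximize discounted reward. With finitely many
modes, the average loss is of order $\exp(-2\sqrt{\lambda\ln T})$. Boundedness
and consistency are not needed for this rate, and they do not improve it. Other
controllers achieve polynomial rates on the same plants, so the slowness is due
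to the way the rule multiplexes its policies.

With countably many modes and finite prior entropy, the constant $2\sqrt\lambda$
is replaced by $c_\ast$ from~\eqref{eq:cstar}. The two regimes of this constant
are visible in the extremal example. For $\gamma<1/A$, the misleading modes have
a total weight that is exponentially small in the length of their codes. For
$\gamma\ge1/A$, their weight is only polynomially small, and to leading order
the delay comes from their disagreement. For fixed $\gamma$ and
$\varepsilon\to0$, the logarithm of the time needed to reach average loss
$\varepsilon$ is asymptotic in the worst case to
\[
    \frac{\ln^2(1/\varepsilon)}{4\lambda}\quad\text{for finite sets},\qquad
    \frac{\ln^2(1/\varepsilon)}{4I\lambda^2}\quad\text{for countable sets}.
\]
When $\gamma\ge1/A$, the integral $I$ depends only on $A$. The effective horizon
$1/\lambda$ then enters the first expression linearly and the second
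quadratically.

Two refinements remain open. One is the dependence on $\gamma$ of the constant
factor in the finite case. The other is the power of $\ln T$ in the countable
case, which has only been placed between $-9/4$ and $1/4$.

\end{document}
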